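# Coherence of cyclic relational preference networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Relational conditional preference networks (RCP-nets) describe preferences over databases of interconnected objects. Acyclic RCP-nets are coherent on every database, but they cannot express mutual influence, and Koriche (2012) asked for coherent forms of cyclic nets that can. We determine all such forms in two families of nets whose objects interact through many-to-many links. The first contains every net using the mode aggregator, with arbitrary preference tables. The second contains the star-ordered nets whose dependency cycles run through links, with a broad range of scale-invariant aggregators. A net in either family is coherent *if and only if* it is consistent with a lexicographic sequence of additive utilities whose interactions are pairwise and symmetric. Hence a net either has a cycle of improvements on some database, or has only polynomially long improving sequences. For polyhedral tables, coherence is decidable in the first family, and decidable in polynomial time in the second. With functional references in place of links, it is undecidable. We also obtain a characterization of Kemeny's ranking rule.

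**Keywords** Conditional preferences · Relational networks · Coherence · Potential functions · Preference aggregation

## 1 Introduction

People form their preferences in company. A viewer is influenced by her friends, who are in turn influenced by her. A preference model for such a population must allow circular dependencies without concluding that an outcome is strictly better than itself.

CP-nets (Boutilier et al. 2004) state which value of a variable is preferred, all else being equal, given the values of its parents. Koriche (2012) lifted them to relational domains. An *RCP-net* is a template that yields a CP-net for each *skeleton*, that is, for each finite collection of objects and links. It is *coherent* if no skeleton carries a cycle of improvements. Koriche proved that acyclic templates are coherent and that they support efficient optimization and ranking. Yet even the statement

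$$\mathsf{User.Genre}:\ \mathsf{action}\succ\mathsf{drama}\ \mid\ \mathit{mode}(\mathsf{User.Friend.Genre})=\mathsf{action}$$

is cyclic. His paper closes with the problem of identifying and learning coherent nets that capture mutual influence.

One sufficient condition is classical. If each object optimizes a sum of symmetric interactions with its neighbors, then the total interaction is a potential. Coherence, however, is an ordinal property, and nothing in its definition refers to sums or to symmetry.

We show that this mechanism, applied in layers, is the *only* source of coherence in two large families of nets (Theorem 1). In a coherent net, the coarsest distinctions between values are governed by a symmetric pairwise utility. Once these distinctions are held fixed, a second such utility governs the finer ones, and so on. The first family allows arbitrary partial orders and arbitrary dependency graphs, with aggregators that, like the mode, ignore a perfectly balanced group of neighbors. The second allows the median, the mean and general nonlinear aggregators, with tables that name one best value.

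The characterization has computational consequences. Coherence quantifies over infinitely many skeletons, but for polyhedral tables it reduces to a sequence of linear programs (Theorem 2). Moreover, coherence alone makes optimization and ranking polynomial in the size of the skeleton (Corollary 1). Some restriction on the schema is unavoidable, since coherence is undecidable in the full language of RCP-nets (Theorem 3).

The proof assigns a symmetric tensor to each way in which one object can be driven around a cycle by its surroundings. When suitable cycles have tensors summing to zero, we build a skeleton in which phase-shifted copies of them drive one another forever. Otherwise, a separating hyperplane supplies a layer of the utility.

Section 2 collects elementary facts and Sect. 3 defines the nets. The characterization is proved in Sect. 4. Section 5 deals with reasoning, and Sect. 6 with aggregation and learning. Related work is discussed in Sect. 7 and open questions in Sect. 8.

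## 2 Preliminaries

All vector spaces are real and finite-dimensional. A convex cone is either the whole space or contained in a closed half-space. We also use the following standard facts.

**Lemma 1**

(a) *In a finite digraph with real arc lengths and no negative cycle, let $-\theta(q)$ be the least length of a possibly empty path ending at $q$. Then $\theta(q')-\theta(q)+\ell\ge0$ for each arc from $q$ to $q'$ of length $\ell$.*

(b) *Let $\Omega$ be open and dense in an open set $G\subseteq E$, and let $U$ be a subspace of $E$. The points $x$ for which $\Omega\cap(x+U)$ is dense in $G\cap(x+U)$ are dense in $E$.*

(c) *Let an open convex set be covered by open balls inside it, each carrying a convex piecewise affine function. If the gradients agree on a dense subset of each overlap, then these functions are, up to additive constants, restrictions of one convex function.*

*Proof* Part (a) is the triangle inequality. For (b), the set $\Omega'=\Omega\cup(E\setminus\overline G)$ is open and dense. Take a countable dense set $\{u_i\}$ in $U$. Every point of $\bigcap_i(\Omega'-u_i)$ has the required property, and this set is dense by Baire's theorem. For (c), two of the functions differ by a constant on their overlap. A convex set is simply connected, so the constants can be adjusted to give a single function. It is locally convex, hence convex. □

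## 3 Social RCP-nets

### 3.1 Language

A *social schema* has finitely many classes, attributes and roles. Each attribute $A$ belongs to one class and has a finite domain $D_A$. Domains are disjoint, every class has an attribute, and some attributes are declared *controllable*. A *role* $r$ goes from a class $X$ to a class $Y$ and has a converse $\bar r$ from $Y$ to $X$. It stands for a many-to-many link table, such as Audience between users and movies. We allow $X=Y$, and also $\bar r=r$, as for friendship.

A *skeleton* assigns a finite set of objects to each class and an irreflexive relation to each role, with converse roles receiving converse relations. Its *size* $m$ counts objects and linked pairs. A *state* of class $X$ selects one value for each attribute of $X$. We identify it with the vector $q=\sum_a e_a$, where $a$ ranges over the selected values and $e_a$ is a unit vector. An *outcome* gives each object $o$ a state $q(o)$. The *context* of $o$ is

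$$n(o)=\sum_r\ \sum_{o':\,(o,o')\in r}[q(o')]_r ,$$

where $[v]_r$ places $v$ in a separate group of coordinates reserved for $r$. Thus $n(o)$ contains one histogram for each role leaving the class of $o$ and each attribute of its target.

Let $E_X$ be the span of the vectors $[q]_r$, for $r$ leaving $X$. It consists of the vectors in which histograms with the same role have equal totals. The possible contexts are its nonnegative integer vectors. Let $E_X^+$ be the open cone of vectors in $E_X$ with all coordinates positive. Each of these is a positive combination of the $[q]_r$, as is seen by taking product distributions.

**Definition 1** A *social RCP-net* gives each controllable attribute $A$ of a class $X$:

- a set of *local parents*, which are other attributes of $X$;
- a set of *linked parents* $(r,B)$, where $r$ leaves $X$ and $B$ is an attribute of its target;
- a *table* mapping the values of the local parents and the histograms of the linked parents to a strict partial order on $D_A$.

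The *dependency graph* has a local or linked edge from each parent attribute to $A$. A net is *star-ordered* if each table entry prefers one value to all others and makes no other comparison. Boolean nets with complete tables are star-ordered. In Koriche's syntax, a table sees each histogram through an aggregator. Definition 1 also permits aggregators that pool several histograms.

### 3.2 Semantics

Write $q\to_n q'$ if the states $q,q'$ differ in exactly one attribute, this attribute is controllable, and its table prefers the new value in context $n$. An *improving flip* changes the state of one object $o$ from $q$ to $q'$, where $q\to_{n(o)}q'$. Its *step* is $q'-q$, a vector of the form $e_b-e_a$. The net is *coherent* if no skeleton admits a nonempty cycle of improving flips.

**Definition 2** A net is *regular* if each class $X$ has an open dense cone $\Omega_X\subseteq E_X^+$, a locally constant family of relations $(\to_x)_{x\in\Omega_X}$, and a vector $p_X\in E_X^+$ with the following property. For every context $n$ and all sufficiently small $\varepsilon>0$, the point $n+\varepsilon p_X$ lies in $\Omega_X$ and its relation is $\to_n$.

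A regular net is *cancellative* if each class also has a vector $\beta_X\in E_X^+$ such that, for all $x\in\Omega_X$ and $t>0$, the point $x+t\beta_X$ lies in $\Omega_X$ and has the same relation as $x$.

Local constancy implies that $\to_x$ is unchanged when $x$ is rescaled. So regularity says that preferences depend on proportions, that ties are exceptional, and that ties are broken by an infinitesimal prior. The two meanings of $\to_n$ agree for contexts in $\Omega_X$. By rational approximation and scaling, every $\to_x$ is the relation of some context. We study two families:

- $\mathcal N_{\rm can}$, the cancellative nets;
- $\mathcal N_{\rm star}$, the regular star-ordered nets in which no local edge lies on a dependency cycle.

*Example 1* Use the mode, the median and the rounded mean, resolving ties and empty neighborhoods in favor of the smallest value. Every net built from these aggregators is regular: give $p_X$ histograms proportional to $(\eta,\eta^2,\dots)$ for a small $\eta$. Every net using only the mode is cancellative, whatever its tables and dependencies: give $\beta_X$ uniform histograms. The maximum and minimum aggregators are not regular.

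### 3.3 Layered utilities

A *stage* $P$ partitions each domain into *blocks*, with singleton blocks for uncontrollable attributes. The *initial* stage has one block per controllable domain, and the *discrete* stage has only singletons. For a given stage, let $V_X$ be the span of the vectors $e_b-e_a$ with $a,b$ in a common block of an attribute of $X$. Put $V=\bigoplus_XV_X$, and let $U_X$ be the span of the vectors $[v]_r$ with $r$ going from $X$ to some $Y$ and $v\in V_Y$. The coset $n+U_X$ records only the number of neighbors in each block, for each role. A *fiber* is a nonempty set $(x+U_X)\cap E_X^+$. We drop class subscripts when they are clear.

A *kernel* $K$ assigns to each role $r$ a bilinear form on the value vectors of its two classes, subject to

$$K_{\bar r}(v,u)=K_r(u,v).$$

We write $K(u,x)=\sum_rK_r(u,x_r)$. A kernel is *nontrivial* at a stage if it does not vanish on all the spaces $V_X\times U_X$.

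**Definition 3** A *layered utility* consists of successively finer stages $P_1,\dots,P_{h+1}$, going from the initial stage to the discrete one, and functions of outcomes

$$\phi_i=\sum_o\Big(\theta_i\big(q(o),\,n(o)+U^i\big)+\tfrac12K_i\big(q(o),n(o)\big)\Big),\qquad 1\le i\le h. \tag{1}$$

Here $U^i$ is the space attached to $P_i$, $K_i$ is a kernel, and $\theta_i$ is a real *bias* function. None of these depends on the skeleton. The utility is *consistent* with a net if every improving flip increases $(\phi_1,\dots,\phi_h)$ lexicographically.

Stages are strictly refined, so $h\le\sum_A(|D_A|-1)$. The bias of layer $i$ cannot distinguish neighbors' values within a block of $P_i$. Those values interact only through the symmetric pairwise term.

## 4 Coherence

Throughout this section, $N$ is a regular net and $L\ge2$ bounds the number of states of each class.

### 4.1 Tours and cuts

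Fix a stage. A *tour* is a nonempty closed sequence

$$q_0\to_{x_1}q_1\to_{x_2}\cdots\to_{x_k}q_k=q_0$$

whose steps $d_j=q_j-q_{j-1}$ lie in $V$ and whose points $x_j\in\Omega$ lie in one fiber. It is *short* if $k\le L$. Its *gain* under a kernel is

$$\sum_jK(d_j,x_j)=\sum_jK(d_j,x_j-x_1).$$

Every tour decomposes into short tours, and their gains add up. Multiplying all points by a positive number gives another tour. A sufficiently small common translation gives a tour with the same gain.

A *cut* of a stage $P$ is a strictly finer stage $P'$, with space $V'$, together with a kernel $K$ that vanishes on $V'\times U$ and satisfies:

$$\text{every tour at }P\text{ has gain }\ge0,\text{ and has gain }>0\text{ if one of its steps is outside }V'. \tag{2}$$

**Lemma 2** *A stage has a cut in each of the following cases:*

(i) *the steps of its tours do not span $V$;*

(ii) *some nontrivial kernel has nonnegative gain on all its tours.*

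*Proof* In case (i), join $a$ and $b$ whenever $e_b-e_a$ is a step of a tour. Let the blocks of $P'$ be the connected components, and take $K=0$.

In case (ii), keep two values $a,b$ of a block together exactly when $K(e_b-e_a,\cdot)$ vanishes on $U$. This refinement is strict. If a tour has a step $d_j\notin V'$, we can lower its gain by moving $x_j$ slightly within its fiber. The result is still a tour, so the original gain was positive. □

### 4.2 From tours to cycles

Consider a finite list of tours. A *move* $\mu$ is a position $j$ in one of them. It has a step $d_\mu=d_j$ and a *deviation* $\xi_\mu=x_j-x_1\in U$. A *coupling* is a family of reals $c_r(\mu,\nu)$, indexed by two moves and a role from the class of the first to the class of the second, such that

$$c_r(\mu,\nu)=-c_{\bar r}(\nu,\mu),\qquad \xi_\mu=\sum_{r,\nu}c_r(\mu,\nu)\,[d_\nu]_r . \tag{3}$$

The *load* of a tour is the sum of $|c_r(\mu,\nu)|$ over its own moves $\mu$ and all $r,\nu$.

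**Lemma 3** *Suppose that a nonempty list of short tours has a coupling such that, in each tour, every coordinate of $x_1$ exceeds $L^2$ times the load. Then $N$ is incoherent.*

*Proof* We first build a network with real link weights. For each tour $\tau$ and each $t$ modulo $L^2$, create a left object $\tau_t$ and a right object $\tau'_t$. Both run through the states of $\tau$ with period $L^2$. The left object makes its $j$th move at time $t+j$. The right object makes its $l$th move at time $t+lL+\frac12$.

Take a coefficient $c=c_r(\mu,\nu)$, where $\mu$ is move $j$ of $\tau$ and $\nu$ is move $l$ of $\sigma$. For every $t$, put $t^*=t+j-lL-1$ and add $r$-links from $\tau_t$:

- to $\sigma'_{t^*}$ with weight $c$;
- to $\sigma'_{t^*+1}$ with weight $-c$;
- to every $\sigma'_s$ with weight $|c|$.

Do this for all coefficients, adding up the weights of parallel links. All total weights are nonnegative.

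Consider the first two links when $\tau_t$ makes its move $j'$. The object $\sigma'_{t^*+1}$ lags one time unit behind $\sigma'_{t^*}$. Their contributions therefore cancel unless $\sigma'_{t^*}$ makes some move $l'$ at time $t+j'-\frac12$. This requires

$$j-lL\equiv j'-l'L\pmod{L^2},$$

which forces $(j',l')=(j,l)$, since all four indices lie between $1$ and $L$. So these links contribute $c[d_\nu]_r$ to the context at move $\mu$, and nothing at the other moves.

On the other side, $\sigma'_{t^*}$ has weight $c$ with $\tau_t$ and weight $-c$ with $\tau_{t-1}$, which runs one time unit ahead. The same congruence shows that it receives $-c[d_\mu]_{\bar r}=c_{\bar r}(\nu,\mu)[d_\mu]_{\bar r}$ at move $\nu$, and nothing at the other moves. By (3), the links of the first two kinds together contribute exactly $\xi_\mu$ at every move $\mu$, on both sides.

The links of the third kind join an object to all phases of a tour. Their total contribution is therefore the same vector $w$ at all moves of that object. The coordinates of $w$ are at most $L^2$ times the load of the object's tour. Give the object the constant external contribution $x_1-w\in E^+$. Its context at move $j$ is now $x_j$, so all scheduled moves are improving.

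It remains to obtain an ordinary skeleton. Write each external contribution as a positive combination of the vectors $[q]_r$. Perturb these coefficients and the positive link weights to rationals, and clear denominators. By local constancy and scale invariance, all moves remain improving. Replace each object by $M$ copies indexed modulo $M$, where $M$ exceeds every weight. Replace a link of weight $k$ by links from each left copy $i$ to the right copies $i,\dots,i+k-1$. Realize the external contributions by fresh objects that never move.

Objects scheduled at the same time are on the same side, so they are not linked and can move one after another. One period is then a cycle of improving flips. □

A *pivot* is a closed sequence of states of length at most $L$, together with a point $p\in E^+$, such that every neighborhood of $p$ contains all the points of some tour with those states. After rescaling, a pivot can carry an arbitrarily large load while having arbitrarily small deviations.

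**Lemma 4** *Suppose that $N$ is coherent, that $V\ne0$, and that the steps of pivots span $V$. Then there is a nontrivial kernel such that every point of every $E_X^+$ has a neighborhood in which all short tours have nonnegative gain.*

*Proof* Define a transposition on $\bigoplus_XV_X\otimes U_X$ by $(u\otimes[v]_r)^\top=v\otimes[u]_{\bar r}$. Let $W$ be the space of symmetric tensors. The *moment* of a tour is the symmetric part of $\sum_\mu d_\mu\otimes\xi_\mu$. Linear forms on $W$ correspond to restrictions of kernels to the spaces $V_X\times U_X$, and the value of a form on a moment is the gain.

Choose a basis $\mathcal B$ of $V$ consisting of steps of pivots. Fix a finite list of pivots containing these steps, and designate in it one move $\mu_v$ with step $v$ for each $v\in\mathcal B$.

We claim that a list of short tours has a coupling if it includes tours for these pivots and its moments sum to zero. For each undesignated move $\mu$, expand

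$$\xi_\mu=\sum_{r,v}c_r(\mu,\mu_v)[v]_r,$$

and set $c_{\bar r}(\mu_v,\mu)=-c_r(\mu,\mu_v)$. What remains to be supplied at a designated move $\mu_u$ is

$$\xi'_u=\xi_{\mu_u}-\sum_{r,\ \mu\text{ undesignated}}c_r(\mu_u,\mu)[d_\mu]_r .$$

These remainders satisfy

$$\sum_{u\in\mathcal B}u\otimes\xi'_u=\sum_{u\in\mathcal B}u\otimes\xi_{\mu_u}+\sum_{\mu\text{ undesignated}}(d_\mu\otimes\xi_\mu)^\top .$$

The symmetric part of this tensor is the total moment, which is zero. Hence the coefficients defined by $\xi'_u=\sum_{r,v}c_r(\mu_u,\mu_v)[v]_r$ have the antisymmetry required in (3). Setting all other coefficients to zero proves the claim.

This coupling is linear in the deviations. Moreover, a tour without designated moves has load at most $\kappa\max_j\|x_j-x_1\|$, where $\kappa$ depends only on the schema, $L$ and $\mathcal B$. Call a short tour *light* if every coordinate of $x_1$ exceeds $L^2\kappa\max_j\|x_j-x_1\|$. Lightness is invariant under scaling, and every point of $E^+$ has a neighborhood in which all short tours are light. It therefore suffices to find a nonzero form on $W$ that is nonnegative on the moments of light tours.

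Suppose there is none. Then these moments generate $W$ as a convex cone. After rescaling, we can fix finitely many light tours such that every vector in the unit ball of $W$ is a combination of their moments with coefficients in $[0,1]$.

Let $R>0$. For each chosen pivot, with point $p$, take a tour whose points are within distance $1$ of $Rp$. Choose the points so close together that the moments of these tours sum to a vector of norm at most $1$. Cancel this vector by adding the fixed light tours, scaled by factors in $[0,1]$, omitting those with factor zero. By the claim, the resulting list has a coupling.

The light tours satisfy the load condition of Lemma 3. The number of moves and all deviations are bounded independently of $R$, and hence so are all loads. For large $R$, the pivot tours therefore satisfy the condition as well. Lemma 3 now contradicts coherence. □

### 4.3 Existence of cuts

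**Lemma 5** *If $N\in\mathcal N_{\rm can}$ is coherent, then every nondiscrete stage has a cut.*

*Proof* By Lemma 2, we may assume that the steps of tours, and hence of short tours, span $V$. Replacing the points $x_j$ of a tour by $\beta_X+\varepsilon x_j$ gives a tour with the same states and $\varepsilon$ times the gain. Thus every short tour yields a pivot at $\beta_X$, and Lemma 4 applies. Its kernel is nonnegative on the short tours near $\beta_X$, hence on all short tours, hence on all tours. Apply Lemma 2(ii). □

For $N\in\mathcal N_{\rm star}$, we treat one strongly connected component $\mathcal C$ of controllable attributes at a time, using stages that are discrete outside $\mathcal C$. The local parents of attributes in $\mathcal C$ lie outside $\mathcal C$, so they are constant along a tour. Every tour therefore splits into tours that each change a single attribute, and the gains add up.

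Fix an attribute of $\mathcal C$ and values of its local parents, and let $f(x)$ be its best value at $x\in\Omega$. For a fiber $F$ and a block $S$, let $C(F,S)$ be the convex hull of $\{x\in F\cap\Omega: f(x)\in S\}$. This set is open in $F$. Call the stage *convex* if, for all these choices,

$$f\big(C(F,S)\cap\Omega\big)\subseteq S .$$

The stage with one block for each attribute of $\mathcal C$ is convex.

**Lemma 6** *Let $N\in\mathcal N_{\rm star}$. A cut of a convex stage leads to a convex stage. If $N$ is coherent, then every nondiscrete convex stage has a cut.*

*Proof* Consider a cut, and let $x=\sum_i\lambda_ix_i\in\Omega$ be a convex combination of points in one fiber whose values $a_i=f(x_i)$ lie in a new block $S'$. Then $b=f(x)$ lies in the old block containing $S'$. If $b\notin S'$, condition (2), applied to the two-step tour with points $x_i$ and $x$, gives $K(e_b-e_{a_i},x-x_i)>0$. The form $K(e_b-e_{a_i},\cdot)$ on $U$ does not depend on $i$. Averaging with weights $\lambda_i$ gives $0>0$. This proves the first assertion.

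For the second, we may again assume that the steps of tours span $V$. By Lemma 1(b), any single-attribute tour can be translated into a fiber $F$ in which $\Omega$ is dense. Its points then lie in some $C=C(F,S)$.

The closures in $C$ of the sets $\{x\in C\cap\Omega:f(x)=a\}$, for $a\in S$, cover $C$. Since $C$ is connected, the nonempty ones have a connected intersection graph. A common point of the closures for $a\neq b$ gives a pivot with steps $\pm(e_b-e_a)$. So every step of the tour is a sum of steps of pivots. Lemma 4 now supplies a nontrivial kernel $K$.

We show that $K$ is nonnegative on every tour in such a set $C$. Let $O$ be a ball in $C$ on which short tours have nonnegative gain. Form a digraph on the values of $f$ on $O\cap\Omega$, giving the arc from $a$ to $b$ the length

$$\inf\{K(e_b-e_a,x):\ x\in O\cap\Omega,\ f(x)=b\}.$$

There is no negative cycle. Lemma 1(a) gives numbers $\theta_a$ such that, among these values,

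$$f(x)\in\arg\max_a\big(\theta_a+K(e_a,x)\big)\qquad(x\in O\cap\Omega). \tag{4}$$

The maximum is a convex piecewise affine function on $O$. At $x\in O\cap\Omega$, its gradient is the restriction of $K(e_{f(x)},\cdot)$ to $U$. By Lemma 1(c), a single convex function $\psi$ on $C$ has these gradients. With indices read cyclically, the gain of the tour is

$$\sum_jK(e_{f(x_j)},\,x_j-x_{j+1})\ \ge\ \sum_j\big(\psi(x_j)-\psi(x_{j+1})\big)=0. \tag{5}$$

Lemma 2(ii) completes the proof. □

### 4.4 The characterization

**Theorem 1** *For $N\in\mathcal N_{\rm can}\cup\mathcal N_{\rm star}$, the following are equivalent:*

(a) *$N$ is coherent;*

(b) *$N$ is consistent with a layered utility;*

(c) *the length of improving sequences is bounded by a polynomial in the size of the skeleton.*

*Proof* Each of (b) and (c) excludes cycles. Assume (a).

An *integral tour* is defined like a tour, except that its points are actual contexts in one coset of $U$. Adding $\varepsilon p_X$ to its points turns it into a tour with the same gain. Hence (2) also holds for integral tours.

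We first obtain stages $P_1,\dots,P_{h+1}$, from initial to discrete, and kernels $K_i$, such that $(P_{i+1},K_i)$ satisfies (2) for the integral tours at $P_i$. For $\mathcal N_{\rm can}$, iterate Lemma 5.

For $\mathcal N_{\rm star}$, process the components with parents first, iterating Lemma 6 within each. Set each kernel to zero on values outside the current component, and extend each stage by leaving the domains of later components undivided. Given an integral tour at an extended stage, delete its moves on later attributes. Overwrite the values and histograms of those attributes by the ones in the first state and context. Later attributes are not parents of the current component, so the result is empty or is an integral tour at the unextended stage. It has the same gain and retains every step outside the next space. Thus (2) is preserved.

Fix $i$, a class, and a coset $z$ of $U^i$ that contains a context. It contains finitely many contexts, because it determines the number of neighbors. Form a digraph on the states, with an arc of length $K_i(q'-q,n)$ whenever $q\to_nq'$ for a context $n\in z$ and $q'-q\in V^i$. Subtract $\delta>0$ from the length of each arc whose step is outside $V^{i+1}$. By (2), there is no negative cycle when $\delta$ is small enough. Define $\theta_i(\cdot,z)$ by Lemma 1(a).

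Consider an improving flip of an object $o$ from $q$ to $q'$, with step in $V^i$. It changes no object's context modulo $U^i$. By the symmetry of $K_i$, it changes (1) by

$$\theta_i(q',z)-\theta_i(q,z)+K_i(q'-q,\,n(o)),\qquad z=n(o)+U^i .$$

This is nonnegative, and positive if the step is outside $V^{i+1}$. Every step belongs to $V^i\setminus V^{i+1}$ for some $i$. This proves (b).

For (c), use a common $\delta$ for the finitely many cosets that can occur in skeletons of size $m$. Each bias is minus the sum of fewer than $L$ arc lengths. Summing over objects, $2\phi_i$ is an integer combination of $\delta$ and the finitely many entries of $K_i$, with coefficients $O(m)$. So $(\phi_1,\dots,\phi_h)$ takes polynomially many values, and no improving sequence repeats one. □

If the kernels have integer entries, we can take $\delta=1/L$ throughout. Each $\phi_i$ then takes $O(m)$ values, and improving sequences have length $O(m^h)$.

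## 5 Preference reasoning

A regular net is *polyhedral* if, for each attribute and each assignment to its local parents, the table is given as a finite list of labeled *cells*. The cells are disjoint nonempty cones with dense union in $E^+$. Each is defined by strict homogeneous rational linear inequalities and labeled by an ordering. We take $\Omega$ to be the complement of the defining hyperplanes, and $p_X$ to be a rational point of $\Omega$. The nets of Example 1 have this form, with one cell per feasible table row.

### 5.1 Coherence testing

**Theorem 2** *Coherence is decidable for polyhedral nets in $\mathcal N_{\rm can}$, and decidable in polynomial time for polyhedral nets in $\mathcal N_{\rm star}$. For a coherent net, the algorithm returns the stages and integer kernels of a consistent layered utility.*

*Proof* Follow the sequence of stages used in Theorem 1. At each stage, try case (i) of Lemma 2 and then case (ii). If neither applies, the proofs of Lemmas 5 and 6 show that the net is incoherent. If the discrete stage is reached, the construction in Theorem 1 shows that it is coherent. There are at most $\sum_A|D_A|$ stages. Small translations allow us to use cells in place of $\Omega$ when testing for tours.

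For $\mathcal N_{\rm can}$, enumerate the closed sequences of at most $L$ flips with steps in $V$, together with a cell permitting each flip. For each choice, the feasible tuples of points form a relatively open rational polyhedral cone. Testing these cones for emptiness decides (i). The gain is nonnegative on a nonempty cone exactly when it is nonnegative on the generators of its closure. This gives finitely many rational linear inequalities in $K$. To find a nontrivial solution, require each coordinate of the restriction of $K$ in turn to be at least $1$ or at most $-1$, and solve a linear program. Then clear denominators.

For $\mathcal N_{\rm star}$, two values of a block give a step of a tour exactly when two cells of one list, labeled by these values, meet a common fiber. So (i) takes one linear program per pair of cells.

For (ii), define a *wall* to be a pair of cells of one list whose best values $a\ne b$ are in the same block, and whose closures meet in codimension one along a hyperplane $\ell=0$ with $\ell|_U\ne0$. Orient $\ell$ to be positive on the cell of $b$. Walls can be listed in polynomial time by linear programming. We claim that, at a convex stage, $K$ is nonnegative on all tours if and only if every wall satisfies

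$$K(e_b-e_a,\cdot)|_U=\lambda\,\ell|_U\quad\text{for some }\lambda\ge0. \tag{6}$$

For necessity, take $x$ in the relative interior of the common boundary and $u\in U$ with $\ell(u)>0$. The tour with points $x\pm\varepsilon u$ has gain $2\varepsilon K(e_b-e_a,u)$. A linear form that is nonnegative whenever $\ell(u)>0$ is a nonnegative multiple of $\ell|_U$.

For sufficiency, translate a single-attribute tour into a generic fiber $F$. Such a fiber lies in no defining hyperplane, and meets the intersection of any two distinct ones in codimension at least two, or not at all. On $C(F,S)$, the field $g(x)=K(e_{f(x)},\cdot)|_U$ is piecewise constant. By convexity of the stage, its jumps occur across walls, apart from a set of codimension two. By (6), each jump is a nonnegative multiple of the normal $\nu$ in the direction of crossing.

The distributional Jacobian of $g$ is thus a sum of nonnegative surface measures times matrices $\nu\nu^\top$. It is symmetric and positive semidefinite. Convolving $g$ with a sufficiently narrow smooth probability density gives the gradient of a convex function near the convex hull of the tour, without changing $g$ at its points. Inequality (5) applies, which proves the claim.

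Conditions (6) form a linear system of polynomial size, and a nontrivial solution is found as before. □

*Example 2* Give users and movies an attribute Tone with values $1<2<3$. Each user prefers the mode of the tones of her movies, and each movie prefers an aggregate of the tones of its viewers. Both tables are star-ordered. On the user side, (6) reads $K_r(e_b-e_a,v)=\lambda_{ab}(v_b-v_a)$ for $v$ with sum zero. Summing around the three pairs shows that all $\lambda_{ab}$ equal a common $\lambda$.

If movies also use the mode, $\lambda=1$ is a solution and the net is coherent. If they use the median, the wall between $1$ and $2$ requires $\lambda(v_2-v_1)$ to be a multiple of $v_1$. Then $\lambda=0$ and the net is incoherent, although all objects merely imitate their neighbors.

Koriche's full language also has *functional references*, which give an object exactly one neighbor. These change the picture, by a short reduction from a theorem of Klinkhamer and Ebnenasir (2013).

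A *ring protocol* is a set of actions $(a,b,c)$ over a finite domain: a process in state $b$ whose predecessor is in state $a$ may move to $c$. It is *self-disabling* if the presence of $(a,b,c)$ excludes all actions $(a,c,\cdot)$. Their theorem states that it is undecidable whether a deterministic self-disabling protocol has a livelock, that is, an infinite execution, on some finite unidirectional ring. Rings with a single process can be checked directly, so we ignore them.

**Theorem 3** *With functional references, coherence is undecidable, even with three classes, one attribute per class, one parent per attribute, and the mode aggregator.*

*Proof* Let each class $X_i$ reference $X_{i-1}$, with indices modulo $3$. Given parent value $a$, prefer $c$ to $b$ exactly when $(a,b,c)$ is an action. For a self-disabling protocol, this is a strict partial order.

An infinite execution on a ring of length $k\ge2$ lifts to a ring of length $3k$, by repeating each move at the three corresponding processes. This gives a cycle of flips. Conversely, in a cycle of flips, every moving object must reference a moving object, since otherwise it moves along a fixed strict order. Following references leads to a ring of moving objects. Their flips give an infinite execution. □

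### 5.2 Optimization and ranking

**Corollary 1** *Fix a coherent polyhedral net in $\mathcal N_{\rm can}\cup\mathcal N_{\rm star}$. Given a skeleton and its uncontrollable values, an undominated outcome can be found in polynomial time. Any list of outcomes on a skeleton can be ranked consistently with the net in polynomial time.*

*Proof* Start from any outcome and apply improving flips until none is available. This takes $O(m^h)$ flips. For ranking, sort the outcomes by $(\phi_1,\dots,\phi_h)$. Each required bias is computed by enumerating the polynomially many contexts in its coset and finding shortest paths. □

The same search applies when some controllable values are clamped, provided that dominance is understood as using only flips of the remaining values.

## 6 Preference aggregation and learning

### 6.1 Coherent aggregators

The *imitation net* of an aggregator $\gamma$ has one class, one attribute with at least two values, and one symmetric role. Its star-ordered table prefers the aggregate of the neighbors' values. We call $\gamma$ regular if this net is regular.

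**Theorem 4** *Let $\gamma$ be regular and attain every value on $\Omega$. If its imitation net is coherent, there is a nonconstant symmetric matrix $\Delta$ such that*

$$\gamma(x)\in\arg\min_a\sum_b\Delta(a,b)\,x_b\qquad(x\in\Omega). \tag{7}$$

*Conversely, if (7) holds for a symmetric matrix with pairwise distinct rows, the net is coherent.*

*Proof* At the initial stage, every fiber is a multiple of the open simplex, so all values occur in it and the steps of tours span $V$. The proof of Lemma 6 gives a nontrivial kernel that is nonnegative on all tours. The argument for (4) then applies to the whole simplex. Take $\Delta(a,b)=-K_r(e_a,e_b)-\theta_a-\theta_b$.

Conversely, the minimizer in (7) is unique on $\Omega$: if two distinct rows tied, a small perturbation would contradict the local constancy of $\gamma$. On a given skeleton, and for small $\varepsilon$, each flip therefore decreases the sum of $\Delta$ over the edges plus $\varepsilon\sum_o\sum_b\Delta(a_o,b)p_b$. Here $a_o$ is the value of $o$ and $p$ is the tie-breaking vector. □

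The mode, median and rounded mean correspond to the costs $\mathbf 1[a\ne b]$, $|a-b|$ and $(a-b)^2$.

Now let the values be the rankings of at least three alternatives. An aggregator is *neutral* if, on $\Omega$, it commutes with renaming alternatives. It is *Condorcet* if, on $\Omega$, it returns the strict majority relation whenever that relation is a ranking. *Kemeny's rule* minimizes the total Kendall distance to the input rankings.

**Corollary 2** *A regular neutral Condorcet aggregator has a coherent imitation net if and only if it agrees with Kemeny's rule on $\Omega$.*

*Proof* Kendall distance is symmetric with distinct rows, which gives sufficiency.

For necessity, (7) says that $\gamma(x)$ maximizes linear forms $u_\sigma(x)$ that are not all equal. Let $M_{ab}(x)$ be the majority margin of $a$ over $b$. Suppose $\sigma'$ comes from $\sigma$ by swapping $a$ and $b$, which occupy positions $j$ and $j+1$. Take a positive vector near $e_\sigma+e_{\sigma'}$ with $M_{ab}=0$. Near it, $\gamma$ selects $\sigma$ or $\sigma'$ according to the sign of $M_{ab}$. Hence $u_\sigma-u_{\sigma'}=\lambda(\sigma,j)M_{ab}$, where the coefficients are nonnegative and not all zero.

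By neutrality, density and continuity, we may replace $u_\sigma(x)$ by $\sum_\pi u_{\pi\sigma}(\pi x)$, where $\pi$ ranges over renamings. The coefficients then become numbers $\lambda_j$ depending only on the position. The two shortest ways of reversing three consecutive alternatives $a,b,c$ give

$$(\lambda_j-\lambda_{j+1})(M_{ab}-M_{ac}+M_{bc})=0.$$

So all $\lambda_j$ are equal and positive. Since the swap increases the total Kendall distance by $M_{ab}$, maximizing $u_\sigma$ is Kemeny's rule. □

### 6.2 Online learning

A kernel $K$ defines a net $N_K$ that prefers $a$ to $b$ in context $n$ when $K(e_a-e_b,n)>0$. This net is coherent, since each flip increases the pairwise term of (1). Kernels form a linear space, so a standard algorithm learns these one-layer nets without ever proposing an incoherent hypothesis.

An example is an outcome, on any skeleton, that the learner should regard as optimal. For a controllable attribute of a nonisolated object $o$, with observed value $b$, take the hinge loss

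$$\max_a\Big(\mathbf 1[a\ne b]+K(e_a-e_b,\,n(o))/\deg(o)\Big).$$

The loss of the example is the average of these terms. It bounds the fraction of these attributes whose observed value is not the unique best one.

**Proposition 1** *Let each class have at most $\alpha$ attributes. An online algorithm with polynomial time per round and coherent hypotheses has regret at most $3\rho\sqrt{2\alpha T}$ over $T$ rounds, against all kernels of Euclidean norm at most $\rho$.*

*Proof* The losses are convex, with subgradients of norm at most $G=\sqrt{2\alpha}$. The comparison set is a ball of diameter $D=2\rho$ in the space of kernels. Projected gradient descent with step sizes $D/(G\sqrt t)$ has regret at most $\frac32GD\sqrt T$ (Zinkevich 2003; Hazan 2016, Theorem 3.1). □

## 7 Related work

### 7.1 Preference networks

Domshlak and Brafman (2002) studied consistency for individual cyclic CP-nets, and Goldsmith et al. (2008) proved it PSPACE-complete for generalized CP-nets. Those problems concern a fixed set of variables. The quantification over all skeletons is what forces the additive structure found here. Brafman and Domshlak (2008) and Koriche (2012) compile acyclic nets into utilities, while Brafman (2008) takes relational additive utilities as the primitive model. Theorem 1 shows that, in our two families, compilation into layers is possible exactly when the net is coherent.

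### 7.2 Potentials and social influence

The use of symmetric energies to control network dynamics is due to Goles and Olivos (1980), Hopfield (1982) and Poljak and Sůra (1983). Poljak and Turzík (1986) and Goles (1989) extended it to local rules derived from convex functions. These are sufficient conditions, and our contribution is the necessity direction.

Morris and Ui (2004) use duality to characterize best-response equivalence. Babichenko and Tamuz (2016) decompose the potential of a graphical game that is already assumed to have one. For linear best responses, Bayer et al. (2021) characterize the weighted networks that admit a quadratic potential. Gopalakrishnan et al. (2014) prove a necessity theorem of a similar spirit for cost-sharing rules.

Our passage from nonnegative cycles to convex functions follows Rockafellar (1966). Repeatedly using linear programs to discard moves that cannot lie on a cycle is familiar from Kosaraju and Sullivan (1988). Convergence of Kemeny updates by a Kendall-distance potential appears in Bredereck et al. (2022). Young and Levenglick (1978) characterized Kemeny's rule using consistency under the merging of electorates. In Corollary 2, coherence takes the place of that axiom.

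## 8 Conclusions

For two broad families of relational preference networks, we have shown that coherence is equivalent to the existence of a layered symmetric utility, and to polynomial termination. For these families, this settles the identification part of Koriche's problem. Two directions remain open.

*Other tables* The characterization does not cover the maximum and minimum aggregators, parents reached through several links, or general partial orders combined with noncancellative aggregators. Theorem 3 rules out an effective characterization for the whole language, but the exact boundary of decidability is unknown.

*Learning the layers* Proposition 1 treats a single kernel with a surrogate loss. Learning the stages and biases of a general coherent net, with comparable guarantees, is still open.
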